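\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[T1]{fontenc}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{defin}{Definition}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\plog}{\operatorname{polylog}}

\begin{document}

\title{Approximate Alternance in Nearly Linear Arithmetic Time for Polynomials and Continuous Splines with Fixed Knots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Algorithms for Chebyshev approximation are usually stopped at a $\beta$-alternance: the error alternates sufficiently often with amplitude at least $\beta$ times its norm. The classical estimates of the work needed to reach this point depend on the approximated function $f$. We give two estimates which hold uniformly for all continuous $f$. In the first part, for any linear space of dimension $d$, we reach the corresponding optimality condition with $d$ values of $f$ and $O(d\ln (2d/(1-\beta)))$ maximisations of an error function. The second part concerns polynomials and continuous splines with fixed knots. Given $d$ values of $f$ and the extrema of a single error function on the cells of a prescribed partition, a randomised algorithm finds a $\beta$-alternance with an expected number of exact real operations which is $d/(1-\beta)$ up to logarithmic factors. The main step shows that, once a small gap is opened around one well chosen extreme point, all the weights of the alternance have an inverse polynomial lower bound.
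\end{abstract}

\noindent\textbf{Keywords:} Chebyshev approximation, alternance, polynomial splines, complexity.\\
\noindent\textbf{AMS classification:} 41A50, 41A15, 65D15, 90C34, 68Q25.

\section{Introduction}\label{sec:intro}

Let $f$ be continuous on $[a,b]$ and let $\Pi_n$ be the space of polynomials of degree at most $n$. The solution of the problem
$$E=\min_{\sigma\in\Pi_n}\|\sigma-f\|,\qquad \|g\|=\max_{t\in[a,b]}|g(t)|,$$
is recognised by $n+2$ alternating extreme points of its error. In a computation one fixes $\beta\in(0,1)$ and looks for $\sigma\in\Pi_n$, $s\in\{-1,1\}$ and $t_0<\cdots<t_{n+1}$ such that
\begin{equation}\label{beta}
s(-1)^i(\sigma-f)(t_i)\geq\beta\,\|\sigma-f\|\quad\textrm{for all } i.
\end{equation}
Crouzeix, Sukhorukova and Ugon \cite{CSU} call such a sequence $\beta$-alternating. Condition (\ref{beta}) is also the usual stopping test of the Remez algorithm \cite{PT}. It proves that $\|\sigma-f\|\leq E/\beta$, and it says that $\sigma$ is the exact best approximation of a function close to $f$.

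The condition is much stronger than near optimality of the norm. Take $n\geq1$ and $f(t)=\max(-1,\min(1,t/h))$ on $[-1,1]$. Markov's inequality gives $E\geq1-2hn^2$. For small $h$ the error of the zero polynomial is therefore as close to $E$ as we wish, although it changes sign only once. Thus no accuracy on the optimal value, prescribed in terms of $n$ and $\beta$, guarantees (\ref{beta}).

The convergence estimates for algorithms which do reach (\ref{beta}) involve $f$. This is so for the linear and quadratic rates of the Remez algorithm \cite{Ch,Ve}. In \cite{CSU} a descent algorithm is built on $\beta$-alternating sequences and is shown to stop. Its guaranteed decrease \cite[Theorem 2.3]{CSU} depends on the modulus of continuity and is exponentially small in the number of alternations. The same paper proposes an algorithm for continuous splines with fixed knots, without a convergence analysis.

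We ask how much work a $\beta$-alternance requires for the worst continuous function. There are two costs: the search for the extrema of error functions, which is left to an auxiliary routine as in \cite{CSU}, and the remaining arithmetic. We give one algorithm for each cost.

In section~\ref{sec:gen}, we consider any space of dimension $d$. We show that $d$ values of $f$ and $O(d\ln(2d/(1-\beta)))$ maximisations are enough (Theorem~\ref{thm:gen}).

Section~\ref{sec:poly} contains the main result. For polynomials, $d=n+1$, we use $d$ values of $f$ and one scan of one error function, which returns its extrema on $O(d\ln d/(1-\beta))$ prescribed cells. After this scan, a randomised algorithm obtains (\ref{beta}) with
\begin{equation}\label{cost}
\frac{d}{1-\beta}\,\plog\Big(\frac{d}{1-\beta}\Big)
\end{equation}
operations in expectation (Theorem~\ref{thm:poly}). For fixed $\beta$ this is, up to logarithms, the cost of writing down the answer. On a finite set which controls the norm of $\Pi_n$, the dependence on the accuracy is polylogarithmic as well (Theorem~\ref{thm:fin}).

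Finally, section~\ref{sec:spl} extends (\ref{cost}) to continuous splines with arbitrary fixed knots and degrees (Theorem~\ref{thm:spl}), and compares the results with earlier work. Free knots are not considered.

\section{Results for arbitrary spaces}\label{sec:gen}

Throughout, an \emph{operation} is an arithmetic operation, a comparison, a random draw or the evaluation of an elementary function, performed exactly on real numbers. We write $\plog(X)$ for a quantity bounded by $c(\ln(2+X))^c$, with $c$ an absolute constant.

Let $K$ be a compact metric space, let $V\subset C(K)$ have dimension $d\geq1$, and let $f\in C(K)$. Set $E=\min_{v\in V}\|v-f\|$. We assume $E>0$, since otherwise the initial interpolation in our algorithms returns $f$. For a finite set $Z$, let $\|v\|_Z=\max_{z\in Z}|v(z)|$.

\begin{defin}
A function $\sigma\in V$ is $\beta$-optimal if there are finitely many points $t_j\in K$, signs $s_j$ and weights $\lambda_j>0$ with sum $1$ such that
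$$s_j(\sigma-f)(t_j)\geq\beta\|\sigma-f\|\quad\forall\,j,\qquad \sum_j\lambda_js_jv(t_j)=0\quad\forall\,v\in V.$$
\end{defin}

Our main example is the following. Given knots $a=x_0<\cdots<x_{p+1}=b$ and degrees $n_0,\dots,n_p\geq1$, let $\Sigma$ be the space of continuous functions whose restriction to each $[x_i,x_{i+1}]$ belongs to $\Pi_{n_i}$. Its dimension is $d=1+n_0+\cdots+n_p$. The case $p=0$ is that of polynomials.

\begin{pro}\label{pro:char}
Let $\sigma\in V$, $M=\|\sigma-f\|$ and
$$\tilde f=\sigma-\max(-\beta M,\min(\beta M,\sigma-f)),$$
so that $\|\tilde f-f\|=(1-\beta)M$.

a) $\sigma$ is $\beta$-optimal if and only if it is a best approximation of $\tilde f$. In this case $\beta M\leq E$.

b) When $V=\Sigma$, this holds if and only if some interval $[x_k,x_{k'}]$, $k<k'$, contains a $\beta$-alternating sequence of $2+n_k+\cdots+n_{k'-1}$ points.
\end{pro}

\begin{proof}
The extreme points of $\sigma-\tilde f$ are the points where $|\sigma-f|\geq\beta M$, and the two errors have the same sign there. The equivalences are therefore the classical optimality criterion \cite{RS} and the alternance theorem for $\Sigma$ (see \cite[Theorem 4.1]{CSU}), applied to $\tilde f$. For any $v\in V$,
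$$\|v-f\|\geq\sum_j\lambda_js_j(v-f)(t_j)=\sum_j\lambda_js_j(\sigma-f)(t_j)\geq\beta M.\qedhere$$
\end{proof}

Fix a set $Z$ of $d$ points and $\Lambda\geq1$ with $\|v\|\leq\Lambda\|v\|_Z$ on $V$. These data depend on $V$ only. By Cramer's rule, points which maximise the absolute value of the interpolation determinant allow $\Lambda=d$. Volumes in $V$ refer to the coordinates $(v(z))_{z\in Z}$. A \emph{maximisation} takes $v\in V$ and returns a point $t$ with $|(v-f)(t)|=\|v-f\|$, together with $f(t)$.

The next algorithm is a cutting plane method in which each new affine minorant of $\|v-f\|$ is lowered a little more than the previous one. As a result, the model never changes again near a point which has been visited.

\begin{algo}\label{alg:gen}
\textbf{Initialisation.} Subtract from $f$ its interpolant on $Z$, so that $f=0$ on $Z$. Compute $R=\|f\|$. Let $N$ be the least positive integer with
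$$N>3d\ln\frac{8\Lambda^2(N+1)}{1-\beta},\qquad\textrm{and set}\quad \eta=\frac{(1-\beta)R}{4\Lambda(N+1)}.$$
Set $M_0(v)=\max_{z\in Z,\,s=\pm1}s(v-f)(z)=\|v\|_Z$ and $G_1=\{v:\|v\|_Z\leq2R\}$.

\noindent\textbf{Step $k$.}
\begin{enumerate}
\item Let $c_k$ be the centre of gravity of $G_k$. Find $t_k$ and $s_k=\pm1$ with $s_k(c_k-f)(t_k)=\|c_k-f\|$. Set
$$g_k(v)=s_k(v-f)(t_k),\qquad M_k=\max(M_{k-1},\,g_k-2k\eta).$$
\item Minimise $M_k$ on the cube $Q_k=\{v:\|v-c_k\|_Z\leq\eta/\Lambda\}$. This linear program gives a solution $\sigma_k$. Its multipliers give a convex combination of the affine pieces of $M_k$ active at $\sigma_k$, whose linear part $\psi_k$ is minimised on $Q_k$ at $\sigma_k$.
\item If $\psi_k=0$, \textbf{stop} and return $\sigma_k$, with the interpolant added back. Otherwise set $G_{k+1}=\{v\in G_k:\psi_k(v)\leq\psi_k(c_k)\}$.
\end{enumerate}
\end{algo}

\begin{thm}\label{thm:gen}
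For every $f\in C(K)\setminus V$, Algorithm~\ref{alg:gen} stops after at most $N$ steps at a $\beta$-optimal function. With $\Lambda\leq d$, it uses $d$ values of $f$ and $O(d\ln(2d/(1-\beta)))$ maximisations. The constant is absolute.
\end{thm}

\begin{proof}
i) If $v\in Q_k$, then $\|v-c_k\|\leq\eta$, and so
\begin{equation}\label{local}
\|v-f\|\leq g_k(c_k)+\eta\leq g_k(v)+2\eta.
\end{equation}
For $l>k$ this gives $g_l(v)-2l\eta\leq g_k(v)-2k\eta$. Hence $M_l=M_k$ on $Q_k$.

ii) Assume that $\psi_1,\dots,\psi_N$ are all nonzero. Let $v^*$ minimise $M_N$ on $V$. It exists and satisfies $\|v^*\|_Z\leq M_N(0)\leq R$. For $k\leq N$, part i) gives
$$M_k(v^*)\leq M_N(v^*)\leq M_N(\sigma_k)=M_k(\sigma_k).$$
Since $\psi_k$ is a subgradient of $M_k$ at $\sigma_k$, we get $\psi_k(v^*)\leq\psi_k(\sigma_k)$. If $\|w\|_Z\leq\eta/\Lambda$, then $\psi_k(\sigma_k)\leq\psi_k(c_k-w)$, and thus $\psi_k(v^*+w)\leq\psi_k(c_k)$. It follows that $G_{N+1}$ contains a cube of side $2\eta/\Lambda$. By Gr\"unbaum's theorem \cite{Gr}, a cut through the centre of gravity keeps at most the fraction $1-1/e<e^{-1/3}$ of the volume. Hence $N\leq3d\ln(2R\Lambda/\eta)$, contrary to the choice of $N$.

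iii) Let $k\leq N$ be the last step. An active piece of $M_k$ at $\sigma_k$, with point $t$ and sign $s$, satisfies by (\ref{local})
$$s(\sigma_k-f)(t)\geq M_k(\sigma_k)\geq g_k(\sigma_k)-2k\eta\geq\|\sigma_k-f\|-2(N+1)\eta.$$
Lebesgue's inequality gives $R\leq2\Lambda E$, so that $2(N+1)\eta\leq(1-\beta)\|\sigma_k-f\|$. Together with $\psi_k=0$, this is $\beta$-optimality.
\end{proof}

Centres of gravity are expensive. If the $G_k$ are replaced by enclosing ellipsoids, as in the ellipsoid method \cite{NY}, the same proof works with $N=O(d^2\ln(2d/(1-\beta)))$. The arithmetic cost is still far from linear in $d$. To reduce it we need the structure of $\Pi_n$.

\section{Polynomial approximation}\label{sec:poly}

In this section $n\geq1$. Until subsection~\ref{sub:cont}, the interval is $[-1,1]$. We often use Markov's inequality $\|v'\|\leq n^2\|v\|$ for $v\in\Pi_n$.

\subsection{A lower bound for the weights of an alternance}

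An approximate solution of a linear program nearly saturates the constraints whose multipliers are not too small. Here the multipliers are values of Lagrange polynomials, which can be exponentially small even for equally spaced points. The next result excludes this when a bounded polynomial follows their signs.

\begin{pro}\label{pro:weights}
Let $0<\alpha\leq1$ and $0<\delta\leq\alpha/n^2$. Let $\tau_0,\dots,\tau_{n+1}$ be distinct points of $[-1+\delta,1-\delta]$, in any order, with $|\tau_j-\tau_0|\geq\delta$ for $j\geq1$. Define the $c_j$ by
$$v(\tau_0)=\sum_{j=1}^{n+1}c_jv(\tau_j)\quad\forall\,v\in\Pi_n.$$
Assume that some $r\in\Pi_n$ satisfies $\|r\|\leq1$ and $\sgn(c_j)\,r(\tau_j)\geq\alpha$ for all $j\geq1$. Then $|c_j|\geq\alpha\delta^4/80$ for all $j\geq1$.
\end{pro}

\begin{proof}
Let $\Omega(t)=\prod_{j\geq1}(t-\tau_j)$. Then $c_j=\Omega(\tau_0)/[(\tau_0-\tau_j)\Omega'(\tau_j)]$, and a partial fraction decomposition gives
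$$\Psi(t):=-\Omega(\tau_0)\frac{(t-\tau_0)r(t)}{\Omega(t)}=\textrm{const}+\sum_{j=1}^{n+1}\frac{w_j}{t-\tau_j},$$
where $w_j=c_jr(\tau_j)(\tau_j-\tau_0)^2>0$.

Fix $i\geq1$ and set $\rho=\delta/2$. By Markov's inequality, $(t-\tau_0)r(t)$ has no zero in $[\tau_i-\rho,\tau_i+\rho]$. Since the residues are positive, $\Psi$ vanishes between any two consecutive poles. Hence $\tau_i$ is the only pole in this interval, and $\Psi(\tau_i-\rho)<0<\Psi(\tau_i+\rho)$. By subtraction,
$$0<\frac{2w_i}{\rho}-\sum_{j\neq i}\frac{2\rho\,w_j}{(\tau_i-\tau_j)^2-\rho^2}\leq\frac{2w_i}{\rho}-\frac{\rho}{2}\sum_{j\neq i}w_j.$$
Thus $w_i\geq(\rho^2/5)\sum_jw_j$. From $\sum_jc_j=1$ we obtain $\sum_jw_j\geq\alpha\delta^2$. It remains to note that $w_i\leq4|c_i|$.
\end{proof}

\subsection{Reduction to banded linear programs}

Let $T\subset[-1,1]$ consist of $m$ points, and assume that we know $\Lambda$ such that
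\begin{equation}\label{norming}
\|v\|\leq\Lambda\|v\|_T\quad\forall\,v\in\Pi_n.
\end{equation}
In particular $m\geq n+1$. With a view to splines, we replace $f$ by two functions $l,u:T\to[-1,1]$, called the lower and upper \emph{bounds}. An \emph{index} is a pair $j=(t,s)\in\mathcal J=T\times\{-1,1\}$. The \emph{deviations} of $v\in\Pi_n$ are
$$e_{(t,1)}(v)=v(t)-u(t),\qquad e_{(t,-1)}(v)=l(t)-v(t).$$
Set $F(v)=\max_je_j(v)$. Then $F(v)\geq\|v\|_T-1$ and $F(0)\leq1$. When $l=u=f$, we have $F(v)=\|v-f\|_T$.

Given a level $H\leq2$ and a nonempty $J\subset\mathcal J$, let
$$S_j(v)=H-e_j(v),\quad \mathcal K=\{v\in\Pi_n:F(v)\leq H\},\quad Y(J)=\max_{v\in\mathcal K}\min_{j\in J}S_j(v).$$
We call $S_j$ a \emph{slack}. The two slacks at $t$ have the constant sum $2H+u(t)-l(t)\leq6$. Every $v\in\mathcal K$ satisfies $\|v\|\leq3\Lambda$.

We shall use the following result of Dong, Lee and Ye \cite[Theorem 1.1]{DLY}.

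\begin{thm}\label{thm:dly}
Consider the program $\min\,[\,c^\top X:AX=B,\ X^-\leq X\leq X^+]$ with $\nu$ variables, where $A$ has full row rank. Join two rows of $A$ when they have a nonzero entry in the same column, and assume that a tree decomposition of width $w$ of this graph is given. Assume that some solution of $AX=B$ satisfies all the inequalities with margin $\rho>0$. Set $R=\|X^+-X^-\|_2$. For $0<\gamma\leq1/2$, a randomised algorithm finds a feasible point with value within $\gamma\|c\|_2R$ of the optimum. Up to logarithmic factors, its expected number of operations is $O(\nu w^2\ln(R/(\gamma\rho)))$.
\end{thm}

The constraints defining $\mathcal K$ are dense. We make them banded by means of multipole expansions, which were applied to interpolation in \cite{DGR}. Treating the coefficients of such expansions as extra unknowns is a known device for linear systems \cite{CDG}.

Polynomials are stored through their values at the nodes $z_k=\cos(k\pi/n)$, $k=0,\dots,n$. These nodes are at least $2/n^2$ apart, and their Lebesgue constant is at most $L_n=1+\ln(n+1)$, see \cite[Chapter 15]{Tr}.

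\begin{pro}\label{pro:lp}
Let $\eta,\zeta\in(0,1]$, and let $v_0\in\Pi_n$ be given with all slacks at least $\eta$. With $m\plog(m\Lambda/(\eta\zeta))$ expected operations, one can compute $v\in\mathcal K$ and $y\in\R$ such that
$$Y(J)-\zeta\leq y\leq\min_{j\in J}S_j(v).$$
\end{pro}

\begin{proof}
i) \textbf{Approximate evaluation.} Define $\omega\in\Pi_{n+1}$ by $\omega(\cos\phi)=\sin\phi\,\sin n\phi$, and let $b_k=1/\omega'(z_k)$. Then $|b_k|=1/n$, except that $|b_0|=|b_n|=1/(2n)$. Thus $\sum_k|b_k|=1$. The Lagrange formula reads
\begin{equation}\label{lagr}
v(t)=\sum_k\frac{\omega(t)}{t-z_k}\,b_kv(z_k).
\end{equation}
Let $D$ be the least integer with $2^D>n^2$. Consider the dyadic subintervals $I$ of $[-1,1]$ of levels $0,\dots,D$, with endpoints assigned so that each level is a partition. Let $c_I$ be the centre of $I$ and $r_I$ its half-length. For $0\leq q<Q$, with $Q$ chosen below, define the moments
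$$\mu_{I,q}=\sum_{z_k\in I}b_kv(z_k)\Big(\frac{z_k-c_I}{r_I}\Big)^q.$$

Given $t\in T$, start from $[-1,1]$ and keep splitting every interval of level less than $D$ for which $|t-c_I|<2r_I$. Each interval $I$ of the resulting partition has a parent which was split, and so $|t-c_I|<5r_I$.

If $|t-c_I|<2r_I$, then $I$ has level $D$ and contains at most one node. Its contribution to (\ref{lagr}) is a known multiple of $\mu_{I,0}$. Otherwise we replace the contribution of $I$ by
$$\omega(t)\sum_{q<Q}\frac{r_I^q}{(t-c_I)^{q+1}}\,\mu_{I,q}.$$
This multiplies the term of $z_k\in I$ by $1-[(z_k-c_I)/(t-c_I)]^Q$. The resulting value $\tilde v(t)$ therefore satisfies
$$|\tilde v(t)-v(t)|\leq2^{-Q}L_n\max_k|v(z_k)|.$$
Set $\theta=\zeta/24$ and take the least $Q$ with $2^{-Q}\cdot4\Lambda L_n\leq\theta\eta$. Let $\tilde S_j$ be the slacks computed with $\tilde v$. We consider the program
\begin{equation}\label{lp}
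\max\,[\,y:\ \tilde S_j(v)\geq y\ \,(j\in J),\ \ \tilde S_j(v)\geq0\ \,(j\notin J),\ \ y\geq0,\ \ |v(z_k)|\leq4\Lambda\ \forall\,k\,].
\end{equation}

ii) \textbf{Banded form.} Merge the nodes and the points of $T$ into one nondecreasing list of $m+n+1$ positions. Say that $I$ is \emph{live} at a position with abscissa $t$ if $|t-c_I|\leq5r_I$. At most six intervals of each level are live at a position. The positions where $I$ is live are consecutive. They include all the nodes in $I$ and all the points whose partition contains $I$.

For each position, each live $I$ and each $q$, introduce two variables. The first is the partial sum of $\mu_{I,q}$ up to this position. Its equation expresses it as the previous partial sum, if any, plus the term of the current node, if this is a node in $I$. The second is a copy of $\mu_{I,q}$. Its equation identifies it with the next copy or, at the last live position, with the partial sum.

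In the same way, keep a copy of $y$ at each position. Attach the variable $v(z_k)$ to the position of $z_k$. Finally, write each constraint on $\tilde S_j$ as an equation with a new nonnegative variable, using the copies at its own position.

In a suitable order, each equation introduces a new variable, so the matrix has full row rank. There are $O(DQ)$ variables and equations at each position. An equation involves only its own position and the two adjacent ones. Hence the groups of equations from three consecutive positions form a tree decomposition of width $O(DQ)$.

Confine the nodal values, moments and partial sums to $[-4\Lambda,4\Lambda]$, and the other variables to $[0,7]$. This does not change (\ref{lp}). The point given by $v=v_0$, $y=\eta/4$ has margin $\eta/4$. Therefore the program can be built, and solved to accuracy $\zeta/2$ by Theorem~\ref{thm:dly}, within the announced cost.

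iii) \textbf{Return to the exact constraints.} If $\hat v$ attains $Y(J)$, then $(1-\theta)\hat v+\theta v_0$ is feasible in (\ref{lp}) with $y=(1-\theta)Y(J)$. So the computed solution $(v_1,y_1)$ has $y_1\geq(1-\theta)Y(J)-\zeta/2$. Return $v=(1-\theta)v_1+\theta v_0$ and $y=(1-\theta)y_1$. Then $S_j(v)\geq(1-\theta)\tilde S_j(v_1)$ for all $j$. Since $Y(J)\leq6$, we also have $y\geq Y(J)-12\theta-\zeta/2=Y(J)-\zeta$.
\end{proof}

\subsection{Alternance on a finite set}

A \emph{certificate} is a set $C\subset\mathcal J$ of one of two kinds: an \emph{alternance}, made of $n+2$ indices with strictly increasing points and alternating signs, or a \emph{double point} $\{(t,1),(t,-1)\}$. The second kind is familiar in simultaneous approximation \cite{Du}. In both cases some convex combination of the $e_j$, $j\in C$, is constant on $\Pi_n$. Therefore
\begin{equation}\label{dvp}
\max_{j\in C}e_j(v)\geq\min_{j\in C}e_j(\sigma)\quad\forall\,v,\sigma\in\Pi_n.
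\end{equation}

\begin{thm}\label{thm:fin}
Assume (\ref{norming}), and let $l,u:T\to[-1,1]$ and $\varepsilon\in(0,1]$. With $m\plog(m\Lambda/\varepsilon)$ expected operations, one can compute $\sigma\in\Pi_n$, a value $\varphi$ and a certificate $C$ such that
$$F(\sigma)\leq\varphi,\qquad e_j(\sigma)\geq\varphi-\varepsilon\quad\forall\,j\in C.$$
In particular $\varphi-\varepsilon\leq\min F\leq\varphi$.
\end{thm}

\begin{proof}
The last assertion follows from (\ref{dvp}). Set
$$\eta=\frac{\varepsilon}{96m},\qquad\alpha=\frac{\eta}{18\Lambda},\qquad\delta=\frac{\alpha}{2n^2}.$$

i) \textbf{Choice of the level.} Apply Proposition~\ref{pro:lp} with level $2$, $J=\mathcal J$, $v_0=0$ and accuracy $\eta$. It gives $\sigma_1$ and $y$ with $F(\sigma_1)\leq2-y\leq\min F+\eta$. From now on the level is $H=2-y+\eta$. All the slacks of $\sigma_1$ are at least $\eta$, and $Y(\mathcal J)=H-\min F\leq2\eta$.

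If the two slacks at some point have sum at most $\varepsilon$, return $\sigma_1$, $\varphi=H$ and this double point. We now assume that all these sums exceed $\varepsilon$.

ii) \textbf{An index which is nearly active on the whole of $\mathcal K$.} The midpoint of two maximisers shows that
$$\min\,(Y(J_1),Y(J_2))\leq2\,Y(J_1\cup J_2).$$
Start from $J=\mathcal J$. Split $J$ into two halves, estimate $Y$ on each to accuracy $\eta$ by Proposition~\ref{pro:lp} with $v_0=\sigma_1$, and keep the half with the smaller estimate. The quantity $Y(J)+\eta$ is at most doubled. After at most $\lceil\log_22m\rceil$ rounds we are left with one index $j^*=(t^*,s^*)$, and $Y(\{j^*\})\leq12m\eta$.

iii) \textbf{Opening a gap.} Move each $t\in T$, together with its two bounds, to
$$t'=(1-2\delta)t+\delta\,\sgn(t-t^*),$$
where $\sgn0=0$. Primes will refer to the moved problem. The order of the points is unchanged, they lie in $[-1+\delta,1-\delta]$, and the image $\tau_0$ of $t^*$ is at distance at least $\delta$ from the others.

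By Markov's inequality, $|v(t')-v(t)|\leq3\delta n^2\|v\|=\eta\|v\|/(12\Lambda)$. Hence $T'$ satisfies (\ref{norming}) with $2\Lambda$, and $\|v\|\leq6\Lambda$ on $\mathcal K'$. Moreover,
\begin{equation}\label{move}
|S_j'(v)-S_j(v)|\leq\eta/2\quad\textrm{whenever }\|v\|\leq6\Lambda.
\end{equation}
In particular $S'_j(\sigma_1)\geq\eta/2$ for all $j$. If $v\in\mathcal K'$, then $(v+\sigma_1)/2\in\mathcal K$ by (\ref{move}). So $S_{j^*}(v)\leq24m\eta-\eta$ by ii), and
\begin{equation}\label{forced}
S'_{j^*}(v)\leq24m\eta=\varepsilon/4\quad\forall\,v\in\mathcal K'.
\end{equation}

iv) \textbf{The multipliers of the moved problem.} Let $\hat v$ maximise $S'_{j^*}$ on $\mathcal K'$. The maximum lies in $[\eta/2,\varepsilon/4]$, so neither constraint at $\tau_0$ is active. At any other point, at most one constraint is active. By linear programming duality and Carath\'eodory's theorem, there are a set $A$ of at most $n+1$ active indices $j=(t_j,s_j)$ and multipliers $\lambda_j>0$ with
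\begin{equation}\label{kkt}
s^*v(\tau_0)+\sum_{j\in A}\lambda_js_jv(t'_j)=0\quad\forall\,v\in\Pi_n.
\end{equation}
A nontrivial relation of this type on at most $n+2$ distinct points is a multiple of a divided difference of order $n+1$. Hence $A\cup\{j^*\}$ is an alternance.

For $j\in A$ we have $s_j(\hat v-\sigma_1)(t_j')=S'_j(\sigma_1)\geq\eta/2$. Also $\|\hat v-\sigma_1\|\leq9\Lambda$. Proposition~\ref{pro:weights} therefore applies, with $c_j=-s^*s_j\lambda_j$ and $r=-s^*(\hat v-\sigma_1)/(9\Lambda)$. It gives
$$\lambda_j\geq\alpha\delta^4/80\quad\forall\,j\in A.$$

v) \textbf{The last program.} Apply Proposition~\ref{pro:lp} to the moved problem, with $J=\{j^*\}$, $v_0=\sigma_1$ and $\zeta=\alpha\delta^4\varepsilon/320$. Let $\sigma\in\mathcal K'$ be the result. By (\ref{kkt}),
$$\sum_{j\in A}\lambda_jS'_j(\sigma)=S'_{j^*}(\hat v)-S'_{j^*}(\sigma)\leq\zeta.$$
With (\ref{forced}), this shows that $S'_j(\sigma)\leq\varepsilon/4$ on $A\cup\{j^*\}$. Set $\varphi=H+\eta/2$. By (\ref{move}), $F(\sigma)\leq\varphi$, and $e_j(\sigma)\geq\varphi-\varepsilon/2$ on this alternance.

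To find a certificate, evaluate all the deviations of $\sigma$ to accuracy $\varepsilon/4$, as in the proof of Proposition~\ref{pro:lp}. Mark those whose computed value is at least $\varphi-3\varepsilon/4$. Every marked index has $e_j(\sigma)\geq\varphi-\varepsilon$. The marked indices contain an alternance, and one pass through $T$ finds one.

We have used Proposition~\ref{pro:lp} $O(\ln m)$ times, with margins and accuracies bounded below by a fixed power of $\varepsilon/(2m\Lambda)$. This gives the cost.
\end{proof}

\subsection{Continuous functions}\label{sub:cont}

We describe the passage to a finite set directly for the spline space $\Sigma$. Set
$$\kappa=\frac{1-\beta}{12(2+\ln d)}.$$
Map $[-1,1]$ affinely onto each piece $[x_i,x_{i+1}]$. Let $\sigma_0\in\Sigma$ interpolate $f$ at the images of the nodes $\cos(k\pi/n_i)$. This takes $d$ values of $f$. Divide the piece into $N_i=\lceil\pi n_i/\kappa\rceil$ cells by the images of the points $\cos(k\pi/N_i)$.

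The \emph{scan} returns a maximiser and a minimiser of $f-\sigma_0$ on each cell, with the corresponding values. It is our last access to $f$. Its cost depends on how $f$ is given and is not included in the count of operations.

Let $T_i$ consist of $x_i$, $x_{i+1}$ and the points returned on this piece. The set $T=\bigcup_iT_i$ has $O(d/\kappa)$ points. Replace $f$ by $(f-\sigma_0)/\|f-\sigma_0\|$, which is an equivalent problem. Then $\|f\|=1$, and Lebesgue's inequality gives
\begin{equation}\label{kappa}
12\kappa\leq(1-\beta)E.
\end{equation}
Set $E_T=\min_{v\in\Sigma}\|v-f\|_T$.

\begin{pro}\label{pro:disc}
Each $T_i$ satisfies (\ref{norming}) on its piece with $\Lambda=2$, and $6\kappa<E_T\leq1$. Let $\sigma\in\Sigma$ satisfy $\|\sigma-f\|_T\leq2$. If $s(\sigma-f)(t)\geq\|\sigma-f\|_T-6\kappa$, then $s(\sigma-f)(t)\geq\beta\|\sigma-f\|$.
\end{pro}

\begin{proof}
By Bernstein's inequality for trigonometric polynomials, the oscillation of $v\in\Pi_{n_i}$ on a cell is at most $\kappa$ times its norm on the piece. This gives $\Lambda=2$. If $\|\sigma-f\|_T\leq2$, then $\|\sigma\|\leq6$. Comparing any point with the two points returned in its cell, we get $\|\sigma-f\|\leq\|\sigma-f\|_T+6\kappa$. In particular $E_T\geq E-6\kappa$. The conclusions follow from (\ref{kappa}).
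\end{proof}

\begin{thm}\label{thm:poly}
Let $n\geq1$, $d=n+1$ and $\beta\in(0,1)$. For every continuous $f$, given $d$ values and one scan, a randomised algorithm finds $\sigma\in\Pi_n$ and $n+2$ points satisfying (\ref{beta}). Its expected number of operations is bounded by (\ref{cost}), independently of $f$.
\end{thm}

\begin{proof}
Apply Theorem~\ref{thm:fin} with $l=u=f$ and $\varepsilon=6\kappa$. The deviations at a double point have sum $0$, so such a certificate would give $E_T\leq\varphi\leq6\kappa$. Hence the certificate is an alternance. Since $\varphi\leq E_T+6\kappa\leq2$, Proposition~\ref{pro:disc} applies.
\end{proof}

\section{Continuous splines with fixed knots}\label{sec:spl}

For splines, the multipliers may decay geometrically from one piece to the next, so we do not look for a global form of Proposition~\ref{pro:weights}. Instead we apply Theorem~\ref{thm:fin} piece by piece and join the alternances at the knots.

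We keep the notation of subsection~\ref{sub:cont} and set
$$\xi=\frac{\kappa}{5(p+1)(3p+4)},\qquad\Delta=(3p+4)\xi,\qquad\Gamma=6(p+1)\Delta=\frac{6\kappa}{5}.$$
A \emph{problem} on piece $i$ is a choice of bounds $l,u:T_i\to[-3,3]$. To solve it is to apply Theorem~\ref{thm:fin}, after scaling, with accuracy $\xi$. We speak of the polynomial, the value and the certificate so obtained.

\subsection{A sweep from left to right}

Fix $H\in[0,2]$. The \emph{standard bounds} are $l=f-H$ and $u=f+H$. The sweep builds at each knot an interval $W_i=[y_i^-,y_i^+]$, contained between the standard bounds.

\begin{algo}\label{alg:sweep}
\textbf{Initialisation.} Set $y_0^\pm=f(a)\pm H$.

\noindent\textbf{Step $i$}, for $i=0,\dots,p$.
\begin{enumerate}
\item Let $P_i$ be the problem with bounds $y_i^\pm$ at $x_i$ and standard bounds elsewhere on $T_i$. Solve it. If its value exceeds $-3\xi$, \textbf{stop}: the sweep fails.
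\item Raise the lower bound at $x_{i+1}$ to a number $y$ between the two standard bounds. The value is negative for the smallest $y$. It is nonnegative for the largest, where the two bounds coincide. By bisection, find $y_{i+1}^+$ with a nonnegative value, within $\xi$ of some $y$ with a negative value. Let $\sigma_i^+$ and $C_i^+$ be its polynomial and certificate.
\item Symmetrically, lower the upper bound of $P_i$ at $x_{i+1}$ to obtain $y_{i+1}^-$, $\sigma_i^-$ and $C_i^-$.
\end{enumerate}
\end{algo}

Since $\min F$ is a $1$-Lipschitz function of $y$, the value at $y_{i+1}^+$ lies in $[0,2\xi]$. Thus, in the modified problem, all the deviations of $\sigma_i^+$ are at most $2\xi$, and those in $C_i^+$ are at least $-\xi$. The same holds for $\sigma_i^-$.

\begin{pro}\label{pro:sweep}
The following hold for all the intervals built by the sweep.

a) If all the deviations of $v\in\Pi_{n_i}$ in $P_i$ are at most $-\eta$, with $\eta\geq3\xi$, then
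$$y_{i+1}^-+(\eta-3\xi)\leq v(x_{i+1})\leq y_{i+1}^+-(\eta-3\xi).$$

b) For each $y\in W_i$ one can build, with $O(d)$ operations, a spline $\sigma$ on $[a,x_i]$ such that $\sigma(x_i)=y$ and $|\sigma-f|\leq H+4\xi$ on $T\cap[a,x_i]$.

c) If $y=y_i^\pm$, this can be done so that some $[x_k,x_i]$, $k\leq i$, contains $1+n_k+\cdots+n_{i-1}$ points $t$ with alternating signs $s$ and $s(\sigma-f)(t)\geq H-3\xi$, the last sign being $\pm$.
\end{pro}

\begin{proof}
a) Add to $v$ the affine function equal to $0$ at $x_i$ and to $\eta-2\xi$ at $x_{i+1}$. The deviations of the sum in $P_i$ are at most $-2\xi$. By (\ref{dvp}), in the modified problem it has a deviation at least $-\xi$ at some index of $C_i^+$. This can only be the modified index $(x_{i+1},-1)$, which gives the right inequality. The left one is symmetric.

The polynomial of $P_i$ satisfies the assumption with $\eta=3\xi$. Hence $y_{i+1}^-\leq y_{i+1}^+$, the certificate $C_i^\pm$ contains the modified index, and $|\sigma_i^\pm(x_{i+1})-y_{i+1}^\pm|\leq2\xi$.

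b) We use induction, the case $i=0$ being clear. Write $y\in W_{i+1}$ as a convex combination of $y_{i+1}^-$ and $y_{i+1}^+$, and take the same combination of $\sigma_i^-$ and $\sigma_i^+$. Its error on $T_i$ is at most $H+2\xi$. By adding an affine function of norm at most $2\xi$, we make its value at $x_{i+1}$ equal to $y$ and bring its value at $x_i$ into $W_i$. Then we continue to the left.

c) For $i=0$ take the point $a$. Consider $y=y_{i+1}^+$. If $C_i^+$ is a double point, it is located at $x_{i+1}$, and this point alone works with $k=i+1$.

Otherwise $C_i^+$ has $n_i+1$ alternating indices in $[x_i,x_{i+1})$, the last one with sign $+$. If the first of them is not at $x_i$, they all refer to standard bounds, and we take $k=i$. If it is $(x_i,\pm1)$, then $|\sigma_i^+(x_i)-y_i^\pm|\leq2\xi$. Choose the affine correction in b) so that the value at $x_i$ is exactly $y_i^\pm$. Then replace this first index by the sequence given by induction.

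In all cases, the correction lowers the deviations at the new points from $-\xi$ to no less than $-3\xi$.
\end{proof}

\subsection{Construction of a $\beta$-optimal spline}

\begin{thm}\label{thm:spl}
Let $\Sigma$ be a space of continuous splines with fixed knots, degrees $n_i\geq1$ and dimension $d$, and let $\beta\in(0,1)$. For every continuous $f$, given $d$ values and one scan, a randomised algorithm finds $\sigma\in\Sigma$, an interval $[x_k,x_{k'}]$ and a $\beta$-alternating sequence of $2+n_k+\cdots+n_{k'-1}$ points in this interval. Its expected number of operations is bounded by (\ref{cost}), independently of $f$ and of the knots.
\end{thm}

\begin{proof}
i) \textbf{Choice of the level.} Let $\sigma^*\in\Sigma$ attain $E_T$. Assume $H\geq E_T+\Delta$. By induction, using Proposition~\ref{pro:sweep} a), the deviations of $\sigma^*$ in $P_i$ are at most $-(3(p-i)+4)\xi$. So each $P_i$ has value at most $-3\xi$, and the sweep succeeds. Conversely, if the sweep succeeds, then $E_T\leq H+4\xi$ by part b).

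The sweep fails at $H=0$ and succeeds at $H=2$. Bisection to accuracy $\xi$ therefore gives a level in $[E_T-4\xi,E_T+\Delta+\xi]$. Adding $\Delta+4\xi$, we obtain a level $H$ with
$$E_T+\Delta\leq H\leq E_T+4\Delta.$$
Note that $H>\Gamma$ by Proposition~\ref{pro:disc}. At this level, run the sweep and its mirror image from right to left. Denote by $W_i'$ the intervals of the latter. For every $i$, $\sigma^*(x_i)\in W_i\cap W_i'$.

ii) \textbf{A piece with little slack.} Let $\hat P_i$ be the problem with bounds given by $W_i$ at $x_i$, by $W'_{i+1}$ at $x_{i+1}$, and standard bounds elsewhere. The deviations of $\sigma^*$ in $\hat P_i$ are at most $-4\xi$, so the value $\varphi_i$ of $\hat P_i$ is negative. By Proposition~\ref{pro:sweep} b) and its mirror image, the polynomial of $\hat P_i$ extends to a spline with error at most $H+4\xi$ on $T$ and at most $H+\varphi_i$ on $T_i$. The mean of these $p+1$ splines shows that
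$$E_T\leq H+4\xi+\frac{\max_i\varphi_i}{p+1}.$$
Hence the largest value $\varphi=\varphi_i$ satisfies $|\varphi|\leq5(p+1)\Delta$. We select this problem.

iii) \textbf{Elimination of double points.} Assume that its certificate is a double point. The half-distance between the bounds at this point is at most $|\varphi|+\xi<H$. So these bounds are not standard, and by symmetry we may assume that they are those of $W_i$, with $i\geq1$. We then select $P_{i-1}$ instead.

By Proposition~\ref{pro:sweep} a), the value $\varphi'$ of $P_{i-1}$ satisfies $|\varphi'|\leq|\varphi|+4\xi$, and the value of its polynomial at $x_i$ lies in $W_i$. Since $W_i$ meets $W'_i$, the latter value is within $2(|\varphi|+\xi)$ of $W_i'$. If the certificate of $P_{i-1}$ is again a double point, it is located at $x_{i-1}$, and we repeat.

Along this process the quantity $|\varphi|+\xi$ stays below $5(p+1)\Delta+(4p+1)\xi\leq\Gamma<H$. As $W_0$ has half-length $H$, the process ends. We thus have a piece, again denoted by $i$, and a problem on it whose polynomial $v$ has the following properties:
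\begin{itemize}
\item all its deviations are negative;
\item they are at least $-\Gamma$ on an alternance $C$ of $n_i+2$ indices;
\item $v(x_i)$ is within $2\Gamma$ of $W_i$, and $v(x_{i+1})$ is within $2\Gamma$ of $W'_{i+1}$.
\end{itemize}

iv) \textbf{Joining the alternances.} Add to $v$ an affine function of norm at most $2\Gamma$ which brings its end values into $W_i$ and $W'_{i+1}$. If an index of $C$ refers to a bound taken from one of these two intervals, we make the end value equal to that bound. Extend the result to a spline $\sigma$ by Proposition~\ref{pro:sweep} and its mirror image, and replace each such index by the sequence of part c).

This gives $2+n_k+\cdots+n_{k'-1}$ points with alternating signs in some $[x_k,x_{k'}]$, $k\leq i<k'$. The signed error at each of them is at least $H-3\Gamma$, while $\|\sigma-f\|_T\leq H+2\Gamma\leq2$. Since $5\Gamma=6\kappa$, Proposition~\ref{pro:disc} shows that the sequence is $\beta$-alternating.

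On each piece we have solved $O(\ln^2(1/\xi))$ problems, each with $\Lambda=2$. The splines of ii) serve only in the proof and are not built. Since the sets $T_i$ have $O(d/\kappa)$ points in total, the cost is (\ref{cost}).
\end{proof}

\subsection{Connection with existing results}

Exchange algorithms for polynomials \cite{Ch,Ve,PT} and for splines \cite{NS}, like the algorithms of \cite{CSU}, work directly with alternating points. We know of no bound for them which is polynomial in $d$ and uniform in $f$. Here the alternance comes instead from the multipliers of a slightly modified problem.

General methods of convex minimisation approach the value $E$ with a number of maximisations of the same order as in Theorem~\ref{thm:gen}, see \cite{NY}, and they can certify the accuracy of this value \cite{NOR}. Their certificates may contain points of small weight at which the error is far from extreme. Exact dual certificates are computed in \cite{DVZ}, at a cost which depends on a condition number. Theorem~\ref{thm:gen} needs no such number. Affine pieces with increasing shifts are a known tool for lower complexity bounds \cite{GN}; Algorithm~\ref{alg:gen} uses them to obtain an upper bound.

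After the scan, one could also solve the finite linear program exactly. The recent preprint \cite{SP} announces a strongly polynomial algorithm for linear programming. It would give a bound which is uniform in $f$ but of high degree in $d$. The nearly linear bound requires an approximate solver and an approximate matrix, and the example of section~\ref{sec:intro} shows that these do not by themselves produce an alternance. Proposition~\ref{pro:weights} and the gap opened in Theorem~\ref{thm:fin} make an inverse polynomial accuracy sufficient.

Our estimates are for exact arithmetic, and the logarithmic factors are large. We make no claim about speed in practice. It remains open whether, for every continuous function, a single algorithm can combine a nearly linear cost in $d$ with a polylogarithmic dependence on $1/(1-\beta)$.

\end{document}
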